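# Distribution-free heavy-tailed linear regression via filtered least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random design linear regression in $p$ dimensions is studied when nothing is assumed about the covariates, the model may be misspecified, and the response satisfies only $\mathbb E[Y^2\mid X]\le m^2$. Mourtada, Vaškevičius, and Zhivotovskiy gave an exponential-time estimator whose excess risk is $O(m^2(p\log(n/p)+\log(1/\delta))/n)$ with probability $1-\delta$. A new estimator is shown to attain the optimal rate $O(m^2(p+\log(1/\delta))/n)$ in time polynomial in $n$, $p$, and $1/\delta$. It aggregates least squares fits whose responses are reweighted by a semidefinite program. If the competing linear predictor is bounded, a single fit attains the optimal rate at every confidence level. For general competitors, under a subexponential hardness assumption for learning with errors, no estimator attains the optimal rate in time polynomial in $n$, $p$, and $\log(1/\delta)$, even up to polylogarithmic factors.

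## 1. Introduction

High-probability guarantees for linear regression usually require the covariates to satisfy a regularity condition, such as sub-Gaussianity, equivalence of fourth and second moments, or a small-ball bound. Rare features and points of high leverage make the constants in these conditions arbitrarily large. In this paper, we consider the distribution-free setting, where no such condition is imposed. We observe $n$ i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, assume only that $\mathbb E[Y^2\mid X]\le m^2$, and seek a predictor whose squared risk is close to that of the best linear function.

Mourtada, Vaškevičius, and Zhivotovskiy [19] showed that linear predictors cannot give nontrivial guarantees in this setting. They also showed that truncated least squares and the estimator of Forster and Warmuth [13], although optimal in expectation, can have excess risk of order $m^2$ with constant probability. They then constructed an estimator whose excess risk, with probability $1-\delta$, is at most a constant times
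$$
m^2\,\frac{p\log(n/p)+\log(1/\delta)}{n}.
$$
That estimator runs median-of-means comparisons over a net whose size is exponential in $p$. Their result leaves two questions: whether the factor $\log(n/p)$ is necessary, and whether such a guarantee is available to an efficient algorithm.

We answer both questions. The logarithm can be removed, and the resulting optimal rate is attained in time polynomial in $n$, $p$, and $1/\delta$ (Theorem 2). Against bounded linear predictors, the same rate is attained by a polynomial-time estimator which does not depend on $\delta$ (Corollary 1). Against all linear predictors, the dependence on $1/\delta$ cannot be replaced by $\log(1/\delta)$, under a subexponential assumption on the learning with errors (LWE) problem (Theorem 3).

The main step is an oracle inequality for a single reweighted least squares fit (Theorem 1). Apart from the optimal rate, the bound contains one random term. This term is positive only when the sample overrepresents points at which the competitor makes very large predictions.

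### 1.1 Related Work

The classical distribution-free bound for truncated least squares [14] holds in expectation, with an extra logarithmic factor and a multiple of the approximation error. Optimal bounds in expectation appear in [13, 19]. Audibert and Catoni [3] obtained the rate $(p+\log(1/\delta))/n$ for heavy-tailed responses over a given convex set of linear functions with bounded $L_\infty$ diameter, using an estimator not known to be efficiently computable. Van der Hoeven et al. [15] obtained efficient high-probability bounds for bounded data and competitors of bounded norm, with a logarithmic factor. To our knowledge, [19] gives the best previous high-probability guarantee in our setting.

Under assumptions on the covariates, heavy-tailed regression has been studied through median-of-means methods [16, 18] and polynomial-time algorithms [8, 9, 21]. Adil et al. [2] study computational barriers in the different setting of adversarial contamination.

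Several of our tools come from earlier work. Our basic fit is a Newton step with a robustly estimated gradient. Robust gradient estimates were used in descent methods by Prasad et al. [22], and in Newton's method by Ioannou, Pydi, and Loh [17]. The weights solve a packing semidefinite program of the kind used for robust mean estimation [7, 12], with a constraint similar to the noise condition of Zhu et al. [28]. We analyze its dual by Gaussian rounding, as in Depersin and Lecué [10]. Our uniform bounds use PAC-Bayesian smoothing [5, 20] with a design-dependent prior (cf. [23]), together with the forward and reverse martingale argument of Aden-Ali et al. [1]. The aggregation step is a clipped variant of second-order multiplicative weights [6, 27]. The lower bound uses periodic labels and polynomial features, as do earlier lattice-based hardness results in learning [11, 25, 26].

### 1.2 Outline

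Section 2 states the problem. Section 3 introduces filtered least squares and its oracle inequality. Section 4 derives the optimal rate against all linear predictors, and Section 5 gives the computational lower bound. Section 6 discusses open directions. All proofs are in the appendices.

### 1.3 Notation

We write $A^+$ for the pseudoinverse of $A$ and $\preceq$ for the semidefinite order. We set $u_+=\max\{u,0\}$, $\tau(u)=\min\{u^2,1\}$, and $\operatorname{clip}_m(u)=\max\{-m,\min\{u,m\}\}$. The letter $C$ denotes a universal constant which may differ between occurrences. Running times refer to rational inputs, and polynomial factors in their bit length are suppressed.

## 2. Background

Let $\{(X_i,Y_i)\}_{i=1}^n$, with $n\ge2$, be i.i.d. copies of $(X,Y)$. The risk of a predictor $f$ is $\mathcal R(f)=\mathbb E(Y-f(X))^2$, where the expectation is over a fresh observation. Write $g_\theta(x)=\langle\theta,x\rangle$. The excess risk is
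$$
\mathcal E(f)=\mathcal R(f)-\inf_{\theta\in\mathbb R^p}\mathcal R(g_\theta).
$$

**Assumption 1.** For a known $m>0$, we have $\mathbb E[Y^2\mid X]\le m^2$ almost surely.

This is our only distributional assumption. In particular, $X$ need not have any moments. The regression function $f^*(x)=\mathbb E[Y\mid X=x]$ satisfies $|f^*|\le m$ and need not be linear. We have
$$
\mathcal R(f)=\mathcal R(f^*)+\mathbb E(f(X)-f^*(X))^2 .
$$
The linear functions of finite risk form a finite-dimensional subspace of $L_2$, so the infimum defining $\mathcal E$ is attained.

The benchmark rate is $m^2\min\{1,(p+\log(1/\delta))/n\}$, which cannot be improved for small $\delta$ (cf. [19]). The two terms arise already for $Y\in\{\pm m\}$, by taking $X$ uniform on the standard basis and $X$ constant, respectively.

## 3. Filtered Least Squares

Algorithm 1 downweights the responses until the second moment of the vectors $Y_iX_i$ is dominated by the Gram matrix. The Gram matrix itself is left unchanged.

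> **Algorithm 1: Filtered Least Squares**
>
> **Require:** Samples $\{(X_i,Y_i)\}_{i=1}^n$, scale $m$
>
> 1. Set $S=\sum_i X_iX_i^T$.
> 2. Find a feasible point $w$, with objective value within $1$ of the optimum, of
> $$\min_{w\in[0,1]^n}\ \sum_i(1-w_i)\quad\text{subject to}\quad\sum_i w_iY_i^2X_iX_i^T\preceq4m^2S. \tag{1}$$
> 3. Set $\widehat\theta=S^+\sum_i w_iY_iX_i$.
> 4. Return $\widehat f(x)=\operatorname{clip}_m(\langle\widehat\theta,x\rangle)$.

The feasible set of (1) has an exact separation oracle and contains a cube of side $4m^2/\max\{4m^2,\max_iY_i^2\}$. Step 2 therefore takes polynomial time by the ellipsoid method.

### 3.1 General Analysis for Filtered Least Squares

Define
$$
\Psi(u)=2(|u|-2m)_+^2-(|u|-4m)_+^2 .
$$
This function satisfies $0\le\Psi(u)\le u^2$, vanishes for $|u|\le2m$, and equals $u^2-8m^2$ for $|u|\ge4m$.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $\theta$ with $\mathcal R(g_\theta)<\infty$, and let $r=g_\theta-f^*$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
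$$
\mathcal R(\widehat f)-\mathcal R(g_\theta)\le Cm^2\,\frac{p+\log(1/\delta)}n+\left(\frac4{5n}\sum_{i=1}^n\Psi(r(X_i))-\mathbb E\Psi(r(X))\right). \tag{2}
$$

The proof is in Appendix A.5. If $|g_\theta(X)|\le m$ almost surely, the last term vanishes, which gives the following result.

**Corollary 1.** *Suppose Assumption 1 holds and $|g_\theta(X)|\le m$ almost surely. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal R(\widehat f)-\mathcal R(g_\theta)\le Cm^2\,\frac{p+\log(1/\delta)}n .
$$

**Remark 1.** Corollary 1 covers every well-specified linear model satisfying Assumption 1. Competitors bounded by $B>m$ are covered by running the algorithm with $B$ in place of $m$. The algorithm needs neither $\delta$ nor the set of bounded competitors, which depends on the unknown support of $X$.

### 3.2 Preliminary Error Bounds

Theorem 1 rests on two propositions. The first shows that filtering gives the gradient noise a sub-Gaussian error bound, in the norm defined by the Gram matrix.

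**Proposition 1.** *Suppose Assumption 1 holds. Conditionally on $X_1,\dots,X_n$, with probability at least $1-\delta$,*
$$
\Big\|(S^+)^{1/2}\sum_i\big(w_iY_i-f^*(X_i)\big)X_i\Big\|_2^2\le Cm^2\big(p+\log(1/\delta)\big).
$$

The second passes from the sample to the population. It replaces a covering argument, and thereby avoids the factor $\log(n/p)$.

**Definition 1.** A measurable function $G(a,\omega)$, with $a\in\mathbb R$, is *admissible* if for every $\omega$ we have $G(0,\omega)=0$, $|G|\le1$, $|\partial_aG|\le1$, and $\partial_aG$ is $1$-Lipschitz in $a$.

**Proposition 2.** *Let $X$ have any distribution on $\mathbb R^p$, let $G$ be admissible, and let $\eta\in(0,1]$. With probability at least $1-\delta$, simultaneously for all $v\in\mathbb R^p$,*
$$
n\,\mathbb EG(\langle v,X\rangle,X)-\sum_iG(\langle v,X_i\rangle,X_i)\le\eta\,v^TSv+C\eta^{-2}\big(p+\log(1/\delta)\big).
$$

These propositions are proved in Appendices A.3 and A.4.

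## 4. Application to Arbitrary Linear Predictors

For an unbounded competitor, $\Psi(r(X))$ may have only one moment. However, the coefficient $4/5$ in (2) is less than one. By Markov's inequality, any block of data makes a nonpositive contribution to the last term with probability at least $1/5$. We cannot tell which blocks do so. We therefore fit a predictor on many unions of blocks and aggregate the results.

### 4.1 Aggregation

> **Algorithm 2: Clipped Aggregation**
>
> **Require:** Functions $f_1,\dots,f_M:\mathbb R^p\to[-m,m]$, samples $\{(X_i,Y_i)\}_{i=1}^N$
>
> 1. Set $W_{0j}=1$ for all $j$, and $\lambda=1/(80m^2)$.
> 2. For $i=1,\dots,N$:
>    - Set $\pi_{ij}=W_{i-1,j}/\sum_lW_{i-1,l}$ and $\bar f_i=\sum_j\pi_{ij}f_j$.
>    - Set $\Delta_{ij}=f_j(X_i)-\bar f_i(X_i)$ and $\rho_{ij}=2(Y_i-\bar f_i(X_i))\Delta_{ij}-\Delta_{ij}^2/2$.
>    - Set $W_{ij}=W_{i-1,j}\big(1+\operatorname{clip}_{1/2}(\lambda\rho_{ij})\big)$.
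> 3. Return $\bar f=\frac1N\sum_i\bar f_i$.

**Lemma 1.** *Suppose Assumption 1 holds and $f_1,\dots,f_M$ are fixed. With probability at least $1-\delta$,*
$$
\mathcal R(\bar f)\le\min_j\mathcal R(f_j)+\frac{80m^2\log(4M/\delta^2)}N .
$$

### 4.2 The Optimal Rate

The integer $K$ in Algorithm 3 trades running time against accuracy.

> **Algorithm 3: Aggregated Filtered Least Squares**
>
> **Require:** Samples $\{(X_i,Y_i)\}_{i=1}^n$, scale $m$, failure probability $\delta$, integer $K\ge1$
>
> 1. Set $s=\lceil4\log(2/\delta)/K\rceil+4$ and $\ell=\lfloor n/(20Ks)\rfloor$. If $\ell=0$, return the zero function.
> 2. Divide the first $10Ks\ell$ samples into $K$ groups, each consisting of $10s$ blocks of size $\ell$.
> 3. For each group and each set of $s$ of its blocks, run Algorithm 1 on the union of those blocks.
> 4. Return the output of Algorithm 2 on these predictors and the remaining samples.

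**Theorem 2.** *Suppose Assumption 1 holds. For every $\delta\in(0,1)$ and integer $K\ge1$, Algorithm 3 runs in time $\operatorname{poly}(n,p)\,\delta^{-14/K}$, and its output $\bar f$ can be evaluated within the same time. With probability at least $1-\delta$,*
$$
\mathcal E(\bar f)\le Cm^2\,\frac{Kp+\log(1/\delta)}n .
$$
*In particular, $K=1$ gives the optimal rate in time $\operatorname{poly}(n,p,1/\delta)$.*

Lemma 1 and Theorem 2 are proved in Appendix B.

**Remark 2.** With $K=1+\lfloor\log(1/\delta)/\log n\rfloor$, the running time is a fixed polynomial in $n$ and $p$ for all $\delta$, and the bound becomes
$$
\frac{Cm^2}n\left(p+\log(1/\delta)+\frac{p\log(1/\delta)}{\log n}\right).
$$
This is optimal whenever $\delta\ge n^{-O(1)}$.

## 5. A Computational Lower Bound

We now show that some loss at very high confidence is unavoidable in polynomial time. We use the LWE problem of Regev [24], with a binary secret.

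Let $q\ge3$ be odd, and identify $\mathbb Z_q$ with $\{-(q-1)/2,\dots,(q-1)/2\}$. A secret $\sigma$ is drawn uniformly from $\{0,1\}^N$. An LWE sample is a pair $(a,b)$, where $a$ is uniform on $\mathbb Z_q^N$ and $b=\langle a,\sigma\rangle+e \bmod q$ for an independent integer error $e$.

**Assumption 2.** There are a constant $\beta\in(1/2,1)$, polynomially bounded odd moduli $q(N)\ge3$, and symmetric error distributions with $\mathbb E\cos(2\pi e/q)\ge1/2$ such that the following holds. No randomized algorithm running in time $2^{N^\beta}$ distinguishes LWE samples from uniform samples with advantage at least $1/2$ for all large $N$.

The usual choice of error is a discrete Gaussian whose width is a small fraction of $q$. For suitable parameters, the binary-secret problem is at least as hard as standard LWE in dimension of order $N/\log q$ [4], and the best known algorithms take time $2^{N^{1-o(1)}}$.

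We call an estimator *polynomial-time* if it runs in time $\operatorname{poly}(n,p)$ and its output can be evaluated in such time. It may be randomized, and its output need not be linear.

**Theorem 3.** *Under Assumption 2, there is a constant $c>0$ for which no polynomial-time estimator has the following property: for all large $p$ and every distribution on $\mathbb R^p\times\{\pm1\}$, given*
$$
n=\big\lceil p\exp\big((\log p)^c\big)\big\rceil
$$
*samples, its excess risk is at most $1/50$ with probability at least $1-e^{-p}$.*

The proof is in Appendix C.

**Remark 3.** For these parameters, Theorem 2 gives excess risk $O(\exp(-(\log p)^c))$, so the obstruction is computational. Taking $\delta=e^{-p}$ shows that, under Assumption 2, no estimator running in time $\operatorname{poly}(n,p,\log(1/\delta))$ attains the rate $m^2(p+\log(1/\delta))\operatorname{polylog}(n)/n$. This includes the rate of [19]. The hard instances have binary responses. By Corollary 1, the difficulty comes from unbounded competitors, while heavy-tailed noise alone causes none.

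## 6. Discussion

We have shown that the optimal high-probability rate for distribution-free linear regression is $m^2(p+\log(1/\delta))/n$. It is attained in time polynomial in $n$, $p$, and $1/\delta$. Under Assumption 2, it is not attained in time polynomial in $n$, $p$, and $\log(1/\delta)$.

Our results do not determine the best polynomial-time rate at exponentially small failure probabilities. At $\delta=e^{-p}$, Remark 2 loses a factor of order $1+p/\log n$, whereas Theorem 3 only forces a loss of $\exp((\log p)^c)$. It would also be useful to adapt to an unknown $m$, and to replace the semidefinite program by a faster spectral filter. We have not tried to optimize the constants or the exponent of $1/\delta$.

## Appendix A. Proofs about Filtered Least Squares

By rescaling the responses, we take $m=1$ in Appendices A and B. Since $p\ge1$, constant factors in failure probabilities can be absorbed into $C$. We will use the admissible function
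$$
\chi(a)=1-e^{-a^2/2},\qquad\text{which satisfies}\qquad\tau(a)/3\le\chi(a)\le a^2/2 .
$$

For $A\succeq0$, define the truncated leverage
$$
h_A(z)=\min\Big\{1,\ \sup_{v^TAv\le1}\langle v,z\rangle^2\Big\}.
$$
This equals $\min\{1,z^TA^+z\}$ on the range of $A$, and equals $1$ elsewhere. It is nonincreasing in $A$.

### A.1 A Smoothing Inequality

**Lemma 2.** *Let $(Z_i,\omega_i)$ be finitely many independent pairs with $Z_i\in\mathbb R^p$. Fix $A\succeq0$, an admissible $G$, $\eta\in(0,1]$, and $t>0$. Set $H=\sum_i\mathbb Eh_A(Z_i)$. With probability at least $1-2e^{-t}$, for all $v$,*
$$
\sum_i\big[\mathbb EG(\langle v,Z_i\rangle,\omega_i)-G(\langle v,Z_i\rangle,\omega_i)\big]\le\eta\Big(v^TAv+\sum_i\mathbb E\tau(\langle v,Z_i\rangle)\Big)+\frac{4(H+t)}{\eta^2}.
$$

*Proof.* Write $h_i=h_A(Z_i)$, $z_i=(A^+)^{1/2}Z_i\mathbf 1\{h_i<1\}$, and $G_i(u)=G(\langle u,z_i\rangle,\omega_i)$. Define
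$$
F(u)=\sum_i\Big[\eta\big(\mathbb EG_i(u)-G_i(u)\big)-\eta^2\,\mathbb EG_i(u)^2\Big].
$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, independence gives $\mathbb Ee^{F(u)}\le1$ for each $u$.

Let $\mu_0=N(0,\eta^{-2}I)$. By Fubini's theorem and Markov's inequality, $\int e^Fd\mu_0\le e^t$ with probability at least $1-e^{-t}$. On this event, the Donsker–Varadhan inequality for $\mu_v=N(A^{1/2}v,\eta^{-2}I)$ gives, for all $v$,
$$
\int F\,d\mu_v\le\mathrm{KL}(\mu_v\|\mu_0)+t=\tfrac12\eta^2v^TAv+t. \tag{3}
$$

We claim that
$$
\Big|\int G_i\,d\mu_v-G(\langle v,Z_i\rangle,\omega_i)\Big|\le\frac{h_i}{\eta^2},\qquad\int G_i^2\,d\mu_v\le\tau(\langle v,Z_i\rangle)+\frac{h_i}{\eta^2}. \tag{4}
$$
If $h_i=1$, then $G_i\equiv0$ and both bounds are immediate. Otherwise, under $\mu_v$, the variable $\langle u,z_i\rangle$ has mean $\langle v,Z_i\rangle$ and variance $h_i/\eta^2$. The first bound then follows from Taylor's theorem. The second follows from $G(a,\omega)^2\le\min\{a^2,1\}$.

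Divide (3) by $\eta$, and apply (4) both to the sample and under the expectation. The left-hand side in the lemma is then at most
$$
\frac\eta2v^TAv+\eta\sum_i\mathbb E\tau(\langle v,Z_i\rangle)+\frac{H+t}\eta+\frac{H+\sum_ih_i}{\eta^2}.
$$
Finally, $e^x\le1+2x$ on $[0,1]$, so $\mathbb E\exp(\sum_ih_i)\le e^{2H}$. Hence $\sum_ih_i\le2H+t$ with probability at least $1-e^{-t}$, and the result follows. ∎

### A.2 The Leverage of a Fresh Point

**Lemma 3.** *Let $X,X_1,\dots,X_N$ be i.i.d. in $\mathbb R^p$, and let $S_j=\sum_{i\le j}X_iX_i^T$. With probability at least $1-2e^{-t}$,*
$$
\mathbb E_X\,h_{S_N}(X)\le16(p+t)/N .
$$

*Proof.* We use the two-martingale argument of [1]. Let $q_j=\mathbb E_Xh_{S_j}(X)$, which is nonincreasing in $j$, and let $L_j=h_{S_{j-1}}(X_j)$. All sums below run over $N/2<j\le N$. There are at least $N/2$ such indices, and $\sum1/j\le1$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-L_j}\mid X_1,\dots,X_{j-1}]\le e^{-q_{j-1}/2}$. Thus $\mathbb E\exp(\sum(q_{j-1}/2-L_j))\le1$. With probability at least $1-e^{-t}$, it follows that
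$$
Nq_N/4\le\tfrac12\sum q_{j-1}\le\sum L_j+t. \tag{5}
$$

Next, let $U=\sup\{\langle v,X_j\rangle^2:v^TS_{j-1}v\le1\}\in[0,\infty]$. Then $X_j^TS_j^+X_j=U/(1+U)$, interpreted as $1$ if $U=\infty$. Therefore
$$
L_j=\min\{U,1\}\le2X_j^TS_j^+X_j .
$$
Let $\mathcal G_j$ be generated by the unordered multiset $\{X_1,\dots,X_j\}$ and by $X_{j+1},\dots,X_N$. By exchangeability,
$$
\mathbb E[L_j\mid\mathcal G_j]\le\frac2j\operatorname{tr}(S_j^+S_j)\le\frac{2p}j,\qquad\text{so}\qquad\mathbb E[e^{L_j}\mid\mathcal G_j]\le e^{4p/j}.
$$
Each $L_l$ with $l>j$ is $\mathcal G_j$-measurable. Conditioning successively, starting from the smallest index, gives $\mathbb E\exp(\sum L_j)\le e^{4p}$. Hence $\sum L_j\le4p+t$ with probability at least $1-e^{-t}$. Combining this with (5) proves the lemma. ∎

### A.3 Proof of Proposition 1

Condition on $X_1,\dots,X_n$, and let $Z_i=Y_iX_i$. By Assumption 1,
$$
\sum_i\mathbb Eh_S(Z_i)\le\sum_iX_i^TS^+X_i\le p,\qquad\sum_i\mathbb E\langle v,Z_i\rangle^2\le v^TSv .
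$$
Apply Lemma 2 with $A=S$ and $\eta=1/4$ to the admissible functions $-\chi$ and $-\sin$. Set $D=64(p+t)$. Using $\chi(a)\le a^2/2$ and $|\sin a-a|\le a^2/2$, we obtain, with probability at least $1-4e^{-t}$ and for all $v$,
$$
\sum_i\chi(\langle v,Z_i\rangle)\le v^TSv+D, \tag{6}
$$
$$
\sum_i\sin\langle v,Z_i\rangle\le\sum_if^*(X_i)\langle v,X_i\rangle+v^TSv+D. \tag{7}
$$

We first show that the filter removes little weight. Fix $\Lambda\succeq0$ and average (6) over $v\sim N(0,\Lambda)$. With $y=Z_i^T\Lambda Z_i$, the $i$th term becomes $1-(1+y)^{-1/2}$, which is at least $\frac14\min\{y,1\}$ by concavity and monotonicity. Hence
$$
\sum_i\min\{Z_i^T\Lambda Z_i,1\}-4\operatorname{tr}(\Lambda S)\le4D\qquad\text{for all }\Lambda\succeq0 .
$$
Since $[0,1]^n$ is compact, Sion's minimax theorem shows that the optimal value of (1) is
$$
\min_{w\in[0,1]^n}\sup_{\Lambda\succeq0}\Big[\sum_i\big(1-w_i+w_iZ_i^T\Lambda Z_i\big)-4\operatorname{tr}(\Lambda S)\Big]
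=\sup_{\Lambda\succeq0}\Big[\sum_i\min\{Z_i^T\Lambda Z_i,1\}-4\operatorname{tr}(\Lambda S)\Big].
$$
The weights chosen by Algorithm 1 therefore satisfy $\sum_i(1-w_i)\le4D+1$.

For any real $a$, we have $w_ia\le\sin a+(1-w_i)+w_ia^2/2$. Take $a=\langle v,Z_i\rangle$ and sum over $i$. By (7) and the constraint in (1),
$$
\sum_i\big(w_iY_i-f^*(X_i)\big)\langle v,X_i\rangle\le3v^TSv+5D+1\qquad\text{for all }v .
$$
The vector $\xi=\sum_i(w_iY_i-f^*(X_i))X_i$ lies in the range of $S$. Choosing $v=S^+\xi/6$ gives $\xi^TS^+\xi\le12(5D+1)$. Taking $t=\log(4/\delta)$ completes the proof. ∎

### A.4 Proof of Proposition 2

Split the sample into two parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. These sizes differ by a factor of at most two. Condition on one part, let $A$ be its Gram matrix, and apply Lemma 2 to the other part with $Z_i=\omega_i=X_i$. By Lemma 3, we have $H\le32(p+t)$ with probability at least $1-2e^{-t}$.

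Now exchange the roles of the two parts and add the resulting inequalities. For any fixed admissible $G$ and $\eta'\in(0,1]$, with probability at least $1-8e^{-t}$ and for all $v$,
$$
n\,\mathbb EG(\langle v,X\rangle,X)-\sum_iG(\langle v,X_i\rangle,X_i)\le\eta'\big(v^TSv+n\,\mathbb E\tau(\langle v,X\rangle)\big)+\frac{264(p+t)}{\eta'^2}. \tag{8}
$$
Apply (8) to $\chi$ with $\eta'=1/6$. Since $\tau(a)/3\le\chi(a)\le a^2/2$, rearranging gives
$$
n\,\mathbb E\tau(\langle v,X\rangle)\le4v^TSv+C(p+t)\qquad\text{for all }v. \tag{9}
$$
Finally, apply (8) to the given $G$ with $\eta'=\eta/5$, substitute (9), and take $t=\log(16/\delta)$. ∎

### A.5 Proof of Theorem 1

Define
$$
\varphi(u)=u^2-\Psi(u)=\begin{cases}u^2,&|u|\le2,\\8-(4-|u|)^2,&2\le|u|\le4,\\8,&|u|\ge4.\end{cases}
$$
Then $\min\{u^2,4\}\le\varphi(u)\le8$, $|\varphi'|\le4$, and $\varphi'$ is $2$-Lipschitz. In particular, $G(a,x)=[\varphi(r(x)+a)-\varphi(r(x))]/8$ is admissible, and it does not depend on the sample.

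Write $v=\widehat\theta-\theta$, $a_i=\langle v,X_i\rangle$, $r_i=r(X_i)$, and $D=p+\log(1/\delta)$. Note that $v^TSv=\sum_ia_i^2$. We work on the event where Propositions 1 and 2 both hold, each with failure probability $\delta/2$.

The normal equations $S\widehat\theta=\sum_iw_iY_iX_i$, together with Proposition 1, give
$$
\sum_i(r_i+a_i)a_i=\sum_i\big(w_iY_i-f^*(X_i)\big)a_i\le\sqrt{CD\sum_ia_i^2}\le\frac18\sum_ia_i^2+CD. \tag{10}
$$

Since $|f^*|\le1$, we have
$$
(\widehat f-f^*)^2\le\min\{(g_{\widehat\theta}-f^*)^2,4\}\le\varphi(r+g_v).
$$
Using $r^2=\varphi(r)+\Psi(r)$ and then Proposition 2 with $\eta=1/32$, we obtain
$$
\begin{aligned}
n\big[\mathcal R(\widehat f)-\mathcal R(g_\theta)+\mathbb E\Psi(r(X))\big]
&\le n\,\mathbb E\big[\varphi(r(X)+\langle v,X\rangle)-\varphi(r(X))\big]\\
&\le\sum_i\big[\varphi(r_i+a_i)-\varphi(r_i)\big]+\frac14\sum_ia_i^2+CD .
\end{aligned}
$$
We have the identity
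$$
\varphi(r_i+a_i)-\varphi(r_i)=2(r_i+a_i)a_i-a_i^2+\Psi(r_i)-\Psi(r_i+a_i).
$$
By (10), the preceding bound is therefore at most
$$
\sum_i\Big[\Psi(r_i)-\Psi(r_i+a_i)-\frac12a_i^2\Big]+CD. \tag{11}
$$

The function $\sqrt\Psi$ equals $0$, $\sqrt2(|u|-2)$, and $\sqrt{u^2-8}$ on the three ranges above, so it is $\sqrt2$-Lipschitz. By the Cauchy–Schwarz inequality,
$$
\Psi(r_i)\le\big(\sqrt{\Psi(r_i+a_i)}+\sqrt2|a_i|\big)^2\le5\Big(\Psi(r_i+a_i)+\frac12a_i^2\Big).
$$
Thus (11) is at most $\frac45\sum_i\Psi(r_i)+CD$, which proves (2). ∎

## Appendix B. Proofs about Aggregation

### B.1 Proof of Lemma 1

Let $\mathbb E_i$ denote expectation given the first $i-1$ samples. Write $d_{ij}=\mathbb E_i\Delta_{ij}^2$ and $\kappa_{ij}=\operatorname{clip}_{1/2}(\lambda\rho_{ij})$. Expanding the squared loss, and using $\sum_j\pi_{ij}\Delta_{ij}=0$, gives
$$
\mathbb E_i\rho_{ij}=\mathcal R(\bar f_i)-\mathcal R(f_j)+\tfrac12d_{ij},\qquad\sum_j\pi_{ij}\mathbb E_i\rho_{ij}=-\tfrac12\sum_j\pi_{ij}d_{ij}.
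$$
Moreover, $\rho_{ij}=\Delta_{ij}\big(2Y_i-\frac32\bar f_i(X_i)-\frac12f_j(X_i)\big)$, so Assumption 1 gives $\mathbb E_i\rho_{ij}^2\le16d_{ij}$.

Since $|\operatorname{clip}_{1/2}(x)-x|\le x^2/2$ and $\lambda=1/80$,
$$
\sum_j\pi_{ij}\mathbb E_i\kappa_{ij}\le\Big(-\frac\lambda2+8\lambda^2\Big)\sum_j\pi_{ij}d_{ij}\le0 .
$$
Hence $\sum_jW_{ij}$ is a nonnegative supermartingale starting at $M$. With probability at least $1-\delta/2$, we have $\sum_jW_{Nj}\le2M/\delta$.

Now fix an index $j$ minimizing $\mathcal R(f_j)$. Since $(1+\kappa)^{-1}\le1-\kappa+2\kappa^2$ for $\kappa\ge-1/2$,
$$
\mathbb E_i(1+\kappa_{ij})^{-1}\le1-\lambda\mathbb E_i\rho_{ij}+40\lambda^2d_{ij}=1-\lambda\big(\mathcal R(\bar f_i)-\mathcal R(f_j)\big).
$$
It follows that $W_{Nj}^{-1}\exp\big(\lambda\sum_i[\mathcal R(\bar f_i)-\mathcal R(f_j)]\big)$ has expectation at most one. It is therefore at most $2/\delta$ with probability at least $1-\delta/2$.

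On both events, $\lambda\sum_i[\mathcal R(\bar f_i)-\mathcal R(f_j)]\le\log(4M/\delta^2)$. The lemma follows from convexity of $\mathcal R$. ∎

### B.2 Proof of Theorem 2

Let $t=\log(2/\delta)$, so that $Ks\le4t+5K$. If $\ell=0$, then $n<20Ks$, and the bound follows from $\mathcal E(0)\le\mathbb Ef^*(X)^2\le1$. Otherwise, $s\ell\ge n/(40K)$, and at least $n/2$ samples remain for aggregation.

Let $g_\theta$ be a best linear predictor, and set $r=g_\theta-f^*$. Call a block $B$ *light* if
$$
\sum_{i\in B}\Psi(r(X_i))\le\tfrac54\,\ell\,\mathbb E\Psi(r(X)).
$$
By Markov's inequality, each block is light with probability at least $1/5$, independently of the others. By the Chernoff bound, a group contains fewer than $s$ light blocks with probability at most $e^{-s/4}$.

A group has $\binom{10s}s\le(10e)^s$ unions of $s$ blocks. Each fixed union is an i.i.d. sample of size $s\ell$. Apply Theorem 1 to each of them, with failure probability $e^{-s/4}(10e)^{-s}$, and take a union bound. On a union of light blocks, the last term of (2) is nonpositive. Therefore, except with probability $2e^{-s/4}\le e^{-t/K}$, the group produces a predictor with excess risk at most
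$$
C\,\frac{p+s}{s\ell}\le C\,\frac{Kp+t}n .
$$
The groups are independent, so all $K$ of them fail with probability at most $e^{-t}=\delta/2$.

The number of predictors is $M\le K(10e)^s$. They are bounded by one and independent of the remaining samples. By Lemma 1 with failure probability $\delta/2$, aggregation adds at most $C(\log K+s+t)/n\le C(Kp+t)/n$ to the excess risk.

Finally, $K\le n$ and $4\log(10e)<14$, so $M\le Cn\delta^{-14/K}$. This gives the stated running and evaluation times. ∎

## Appendix C. Proof of the Computational Lower Bound

We turn LWE samples into a regression problem which is nearly linear outside a rare event. Making that event still rarer gives a distribution with a good linear fit. An estimator with failure probability $e^{-p}$ on this second distribution must also succeed on the original samples.

Fix $\alpha>0$ with $1/2+\alpha<\beta$, and set $c=2\alpha$. Suppose an estimator has the property in Theorem 3. For large $N$, define
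$$
T=N^\alpha,\qquad L=\lceil35T\sqrt N\rceil,\qquad p=(N+1)^L,\qquad\zeta=(2N)^{-2L}.
$$
Then $\log p\le N$, so $n=\lceil p\exp((\log p)^c)\rceil\le2pe^{T^2}$.

### C.1 The Distinguisher

Map each sample $(a,b)$ to a pair $(X,Y)$. Here $X=(1,a)^{\otimes L}\in\mathbb Z^p$, and $Y\in\{\pm1\}$ is drawn with mean $\cos(2\pi b/q)$. Polynomially many bits of precision make the total sampling error negligible. Every polynomial in $a$ of degree at most $L$ is a linear function of $X$.

Run the estimator on $n$ such pairs to obtain $\widehat f$, and set $\widetilde f=\operatorname{clip}_1(\widehat f)$. Accept if the average of $Y\widetilde f(X)$ over $10^5$ fresh pairs exceeds $0.035$. The running time is $\exp(O(N^{1/2+\alpha}\log N))$, which is less than $2^{N^\beta}$ for large $N$.

If $(a,b)$ is uniform, then $Y$ has mean zero and is independent of $X$. By Hoeffding's inequality, the acceptance probability is at most $0.01$.

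### C.2 A Distribution with a Good Linear Fit

Now suppose the samples are LWE samples, and fix a secret $\sigma\ne0$. Let $Q$ be the law of $(X,Y)$. Set $u=\langle a,\sigma\rangle/q$, with the inner product computed over the integers. Since the error is symmetric,
$$
f^*(X)=\gamma\cos(2\pi u),\qquad\gamma=\mathbb E\cos(2\pi e/q)\in[1/2,1].
$$
Since $\langle a,\sigma\rangle$ is uniform modulo $q$, we have $\|f^*\|_{L_2(Q)}^2=\gamma^2/2\ge1/8$.

Let $E=\{|u|\le T\sqrt N\}$. Hoeffding's inequality gives $Q(E^c)\le2e^{-2T^2}$. Define
$$
P=(1-\zeta)\,Q(\,\cdot\mid E)+\zeta Q .
$$
Then $dP/dQ\ge1$ on $E$, and $dP/dQ=\zeta$ on $E^c$. Since $E$ is determined by $X$, the distribution $P$ has the same regression function $f^*$.

Let $\Pi$ be the Taylor polynomial of $\cos(2\pi u)$ at zero, of degree $L-1$. Using $L!\ge(L/2.72)^L$,
$$
|\cos(2\pi u)-\Pi(u)|\le\frac{(2\pi|u|)^L}{L!}\le\Big(\frac{17.5\,|u|}L\Big)^L .
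$$
This is at most $2^{-L}$ on $E$. It is at most $N^L$ everywhere, because $|u|\le N/2$. The function $\gamma\Pi(u)$ is linear in $X$, and
$$
\|\gamma\Pi(u)-f^*\|_{L_2(P)}^2\le4^{-L}+\zeta N^{2L}=2\cdot4^{-L}. \tag{12}
$$

### C.3 Proof of Theorem 3

Let $\mathcal F$ be the event, over the training sample and the estimator's randomness, that
$$
\|\widehat f-f^*\|_{L_2(P)}^2>\tfrac1{50}+2\cdot4^{-L}.
$$
By (12) and the assumed guarantee, $P^n(\mathcal F)\le e^{-p}$.

Under $Q^n$, the expected number of training points outside $E$ is at most $4pe^{-T^2}$. By Markov's inequality, there are at most $J=40pe^{-T^2}$ such points with probability at least $0.9$. On any such sample, $dP^n/dQ^n\ge\zeta^J$. Hence
$$
Q^n(\mathcal F)\le0.1+\zeta^{-J}e^{-p}=0.1+\exp\Big(p\big[80L\log(2N)e^{-T^2}-1\big]\Big)=0.1+o(1).
$$

Clipping cannot increase the distance to $f^*$, and $dP/dQ\ge1$ on $E$. Outside $\mathcal F$, for large $N$, we therefore have
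$$
\|\widetilde f-f^*\|_{L_2(Q)}^2\le\tfrac1{50}+2\cdot4^{-L}+4Q(E^c)\le0.15^2 .
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E_Q[Y\widetilde f(X)]\ge\|f^*\|_{L_2(Q)}\big(\|f^*\|_{L_2(Q)}-0.15\big)\ge0.35\cdot0.2=0.07 .
$$
In this case, Hoeffding's inequality shows that the test accepts with probability at least $0.99$.

The secret is zero with probability $2^{-N}$. Thus the distinguisher accepts LWE samples with probability at least $0.89-o(1)$, and uniform samples with probability at most $0.01$. This contradicts Assumption 2. ∎
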